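# Transformers as Optimal Cross-Task Learners: Sharp Rates in Context Length and Number of Pretraining Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pretrained Transformer can use the structure shared by a family of tasks to solve a new task from a short prompt. Shi, Lai, Cloninger and Liao quantified this effect for noiseless regression of $\alpha$-Hölder tasks, when the task space has covering dimension $d_f$ and the input domain has covering dimension $d_x$. For $\Gamma$ pretraining prompts of length $n$, and with $p=d_x/\alpha$, they proved the risk bound $\widetilde O\big(n^{-1/3}+(n^2/\Gamma)^{2/(d_f+3p+2)}\big)$. We determine the minimax risk under their assumptions. For $p>2$ it is, up to constant factors,

$$\frac{(\log n)^{1-2/p}}{n}+\min\Big\{n^{-2/p},\,(n\Gamma)^{-2/(d_f+p)}\Big\}.$$

It is of order $1/n$ for $p<2$, and within a logarithmic factor of $1/n$ for $p=2$. A four-block Softmax Transformer attains these bounds when its stored anchor functions are pretrained by least-squares clustering. For empirical risk minimization with the original query loss, we prove the bound $\widetilde O\big(n^{-1}+\Gamma^{-2/(d_f+p+2)}\big)$ and show that its exponents are sharp for that estimator.

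## 1 Introduction

In-context learning (ICL) is the ability of a pretrained Transformer [2] to infer a task from examples in its prompt while its weights stay fixed [3, 4]. Two samples contribute to such a prediction. Pretraining prompts describe the task family, and the test prompt indicates which member of the family is present.

Much of the nonparametric theory of ICL shows that Transformers match the best procedure based on the test prompt alone [5, 6, 7]. Gains from pretraining have been proved when tasks share a subspace or a basis [5, 8, 9, 10]. Shi et al. [1] proposed a model without such linear structure: the task space is only required to have covering numbers of order $r^{-d_f}$. Their main generalization theorem states that an empirical risk minimizer (ERM) over a Transformer class has risk

$$\widetilde O\Big(n^{-1/3}+(n^2/\Gamma)^{2/(d_f+3p+2)}\Big),\qquad p:=d_x/\alpha. \tag{1}$$

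The second term of (1) grows with $n$, although longer prompts contain more information, and no lower bound accompanies it. Two questions follow.

- **Q1:** *How accurately can a new task be predicted from $n$ observations once the task family is known?*
- **Q2:** *How many pretraining tasks are needed before shared structure helps, and can a Transformer use them optimally?*

We answer both under the assumptions of [1]. Put $\kappa:=d_f+p$. Our contributions are the following.

1. **Approximation with a fast context rate.** We construct a Transformer with $O(\epsilon^{-\kappa})$ free parameters and squared error $\widetilde O(\epsilon^2+n^{-1})$ (Theorem 1). The construction in [1] uses $\widetilde O(n^2\epsilon^{-d_f-3p})$ parameters for error $\widetilde O(\epsilon^2+\epsilon^{-4}n^{-1})$.

2. **Generalization of empirical risk minimization.** With the training loss of [1], every ERM over our class has risk $\widetilde O(n^{-1}+\Gamma^{-2/(\kappa+2)})$ (Theorem 2). This improves both terms of (1).

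3. **The minimax rate.** For $p>2$, which includes every $d_x>2$, the minimax risk is of exact order
$$\mathfrak r(n,\Gamma):=\frac{(\log n)^{1-2/p}}{n}+\min\big\{n^{-2/p},(n\Gamma)^{-2/\kappa}\big\}. \tag{2}$$
A Transformer from the same class attains it after pretraining on the same data with a clustering loss (Theorem 3).

4. **Limits on size and on the query loss.** The parameter count in Theorem 1 and the exponent of $\Gamma$ in Theorem 2 are sharp up to logarithms (Proposition 2).

Section 2 fixes the problem and the architecture. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 proves the theorems. The appendices prove the supporting statements.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $u_+=\max\{u,0\}$. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For functions, $\|g\|$ is the $L^2(\rho_x)$ norm and $\|g\|_n^2=n^{-1}\sum_{i\le n}g(x_i)^2$. The sup-norm covering number of a class $\mathcal G$ is $\mathcal N(t,\mathcal G)$. Positive constants $c,C$ may change between occurrences. They depend only on the structural constants of Section 3.1, as do the constants implicit in $\asymp$. The symbol $\widetilde O$ hides logarithms. Throughout, $n\ge2$ and $\Gamma\ge1$.

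## 2 Problem Setup and Transformer Architecture

The sampling scheme and the architecture are those of [1].

### 2.1 In-Context Regression Problem

A *model* consists of a distribution $\rho_x$ on a compact set $\mathcal M_x\subset[0,1]^d$ and a distribution $\rho_f$ on a set $\mathcal M_f$ of real functions on $\mathcal M_x$. Draw $f\sim\rho_f$ and $x_1,\dots,x_{n+1}\sim\rho_x$ independently, and let $y_i=f(x_i)$. The context is $\mathfrak c=(x_i,y_i)_{i\le n}$ and the prompt is $\mathfrak s=(\mathfrak c,x_{n+1})$.

The training set $\mathfrak S=(\mathfrak s^\gamma,y^\gamma_{n+1})_{\gamma\le\Gamma}$ consists of independent copies of $(\mathfrak s,y_{n+1})$, generated by tasks $f^1,\dots,f^\Gamma$. A predictor $\mathrm T$ has population and empirical risks

$$\mathcal L(\mathrm T)=\mathbb E\big(\mathrm T(\mathfrak s)-y_{n+1}\big)^2,\qquad \mathcal L_{\mathfrak S}(\mathrm T)=\frac1\Gamma\sum_{\gamma=1}^\Gamma\big(\mathrm T(\mathfrak s^\gamma)-y^\gamma_{n+1}\big)^2 .$$

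### 2.2 Transformer Architecture

Let $P\ge n+1$. The matrix $\mathbf X\in\mathbb R^{(d+1)\times P}$ has columns $(x_1,y_1),\dots,(x_n,y_n),(x_{n+1},0)$, followed by zero columns. It is embedded as

$$\mathbf Z_0=\mathbf W_E\mathbf X+\mathbf b_E\mathbf 1^\top+\mathbf P\in\mathbb R^{D\times P},$$

where $\mathbf P$ is the positional matrix. Columns are called tokens. A head with matrices $\mathbf Q,\mathbf K,\mathbf V\in\mathbb R^{D\times D}$ computes

$$\mathbf V\mathbf Z\,\mathrm{softmax}(\mathbf Z^\top\mathbf K^\top\mathbf Q\mathbf Z),$$

with Softmax applied to each column. An attention layer stacks its heads and multiplies by an output matrix. A feed-forward (FFN) layer applies $u\mapsto\mathbf W^2(\mathbf W^1u+\mathbf b^1)_++\mathbf b^2$, of hidden width $d_{\rm ff}$, to each token.

A block is an attention layer followed by an FFN layer, without residual connections. We use four blocks and the readout $\mathbf c^\top\mathrm{vec}(\mathbf Z_4)$. Entries of $\mathbf P$ and $\mathbf c$ count as parameters.

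**Definition 1 (Transformer class).** A class has *size* $(W,R)$ if $P$, $D$, $d_{\rm ff}$ and the number of heads are fixed and at most $R$, exactly $W\ge1$ parameters range over $[-R,R]$, and the others are frozen at values in $[-R,R]$.

## 3 Main Results

### 3.1 Assumptions on the Task Space and the Input Domain

The structural constants are $d$, $d_x\in(0,d]$, $d_f>0$, $\alpha\in(0,1]$, $B,L>0$ and $C_{\mathcal M},C_2\ge1$. A model is *admissible* if it satisfies the two assumptions of [1].

**Assumption 1 (Task space).** Each $f\in\mathcal M_f$ satisfies $|f|\le B$ and $|f(x)-f(x')|\le L|x-x'|^\alpha$. For each $r\in(0,1]$, the set $\mathcal M_f$ contains an $r$-cover of itself in $L^2(\rho_x)$ with at most $C_{\mathcal M}r^{-d_f}$ elements.

**Assumption 2 (Input domain).** For each $r\in(0,1]$, the set $\mathcal M_x$ contains a Euclidean $r$-cover of itself with at most $C_2r^{-d_x}$ elements.

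Let $\mathrm{clip}$ denote projection onto $[-B,B]$. Let $\mathcal H$ be the set of functions on $[0,1]^d$ satisfying the two inequalities of Assumption 1. Every task has an extension in $\mathcal H$, namely $\mathrm{clip}\big(\inf_{z\in\mathcal M_x}\{f(z)+L|x-z|^\alpha\}\big)$ [17]. We identify tasks with these extensions. Uniform statements about networks refer to prompts with inputs in $[0,1]^d$ and labels in $[-B,B]$.

Two functions appear in the bounds:

$$\nu(k)=\begin{cases}k^{-2/p},&p>2,\\ (1+\log k)/k,&p=2,\\ 1/k,&p<2,\end{cases}\qquad \psi(k)=\begin{cases}(1+\log k)^{1-2/p},&p>2,\\ 1+\log(1+\log k),&p=2,\\ 1,&p<2.\end{cases}$$

### 3.2 Task Identification by Empirical Residuals

Fix $\epsilon\in[n^{-1/2},1]$ and set

$$K=\lceil C_{\mathcal M}\epsilon^{-d_f}\rceil,\quad J=\lceil C_2\epsilon^{-p}\rceil,\quad \lambda=\epsilon^{-2/\alpha}\log(nKJ),\quad \pi(u)=\mathrm{softmax}(-\lambda u).$$

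A *dictionary* consists of anchor functions $h_1,\dots,h_K\in\mathcal H$ and anchor points $z_1,\dots,z_J\in[0,1]^d$, with repetitions allowed. We measure its accuracy by

$$\Delta(f)=\min_l\|h_l-f\|,\qquad \delta^2=\int\min_m|x-z_m|^{2\alpha}\,d\rho_x(x).$$

We also need piecewise linear substitutes for $u^2$ and $Lt^\alpha$. Let $j_0$ be the least positive integer with $2B2^{-j_0}\le\epsilon$ and $2L(d2^{-j_0})^\alpha\le\epsilon$. Then $j_0\le C\log(2/\epsilon)$. Let $\phi$ interpolate $u^2$ linearly at $0$ and $\pm2B2^{-j}$, $0\le j\le j_0$. Let $\omega$ interpolate $2Lt^\alpha$ linearly at $d2^{-j}$, $0\le j\le j_0$, and be constant to the left of these nodes. Consecutive positive nodes have ratio two, so for $|u|\le2B$ and $0\le t\le d$,

$$u^2\le\phi(u)\le2u^2+\epsilon^2,\qquad Lt^\alpha\le\omega(t)\le2Lt^\alpha+\epsilon. \tag{3}$$

The oracle predicts at a query $x$ in three steps.

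**Evaluation.** As in [1], approximate each anchor function by a Softmax partition of unity:

$$\bar h_l(x)=\sum_m\eta_m(x)h_l(z_m),\qquad \eta(x)=\pi\big((|x-z_m|^2)_{m\le J}\big).$$

**Identification.** Score each anchor by its residuals on the context, and aggregate:

$$S_l=\frac1n\sum_{i=1}^n\phi\big(\bar h_l(x_i)-y_i\big),\qquad \beta=\pi(S),\qquad g(x)=\sum_l\beta_l\bar h_l(x).$$

**Projection.** Each observation confines $f(x)$ to the interval with endpoints $u_i^\pm=y_i\pm\omega(|x-x_i|_1)$. Put $U^\pm=\sum_{i\le n}\pi_i(\pm u^\pm)u_i^\pm$, and output

$$F(\mathfrak c,x)=g(x)+(U^--g(x))_+-(g(x)-U^+)_+ . \tag{4}$$

**Proposition 1 (Oracle error).** Under Assumption 2, for every dictionary and every $f\in\mathcal H$,

$$\mathbb E_{x_1,\dots,x_n}\|F(\mathfrak c,\cdot)-f\|^2\le C\epsilon^2+C\min\Big\{\nu(n),\ \Delta(f)^2+\delta^2+\frac{\psi(n)}n\Big\}.$$

The proof is in Appendix A. The bound by $\nu(n)$ comes from the projection. It limits the cost of a task that is far from every anchor, which will matter when the dictionary is learned.

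### 3.3 Constructive Approximation by a Transformer

Fix a sufficiently large constant $C_*$. We use four heads per block and

$$D=4d+33,\quad d_{\rm ff}=\lceil C_*\log(2/\epsilon)\rceil,\quad P=(n+1)(K+1)+KJ,\quad R=n^{C_*}.$$

Let $\mathcal T^+_{n,\epsilon}$ be the class with these dimensions in which every parameter is free. In its subclass $\mathcal T_{n,\epsilon}$, the readout and the matrix $\mathbf P$ are frozen, except for $d+2$ *memory entries* in each of the last $KJ$ columns of $\mathbf P$. The frozen values are given in Appendix B and do not depend on the model. All embedding, attention and FFN weights remain free. The numbers of free parameters satisfy

$$W(\mathcal T_{n,\epsilon})\le C\epsilon^{-\kappa},\qquad W(\mathcal T^+_{n,\epsilon})\le C(\epsilon^{-\kappa}+n\epsilon^{-d_f}). \tag{5}$$

**Theorem 1 (Transformer approximation).** For every admissible model and every $\epsilon\in[n^{-1/2},1]$, there is $\mathrm T^*\in\mathcal T_{n,\epsilon}$ with

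$$\sup_{f\in\mathcal M_f}\mathbb E_{x_1,\dots,x_n}\|\mathrm T^*(\mathfrak c,\cdot)-f\|^2\le C\Big(\epsilon^2+\frac{\psi(n)}n\Big).$$

**Resolution does not amplify the context error.** The analysis in [1] compares empirical and population Softmax weights. This multiplies both sampling and discretization errors by an inverse temperature of order $\epsilon^{-2}$, up to logarithms. We show instead that every anchor with small residuals has small population error. This removes the factor $\epsilon^{-4}$ from the context term and permits an input cover of radius $\epsilon^{1/\alpha}$ in place of $\epsilon^{3/\alpha}$.

### 3.4 Generalization Error Across Tasks

An ERM over $\mathcal T$ is a measurable choice of minimizer of $\mathcal L_{\mathfrak S}$ over $\{\mathrm{clip}\circ\mathrm T:\mathrm T\in\mathcal T\}$.

**Theorem 2 (Empirical risk minimization).** Let the model be admissible and let $\epsilon\in[n^{-1/2},1]$. Every ERM $\widehat{\mathrm T}$ over $\mathcal T\in\{\mathcal T_{n,\epsilon},\mathcal T^+_{n,\epsilon}\}$ satisfies

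$$\mathbb E_{\mathfrak S}\mathcal L(\widehat{\mathrm T})\le C\Big(\epsilon^2+\frac{\psi(n)}n+\frac{W(\mathcal T)\log n}\Gamma\Big). \tag{6}$$

For $\mathcal T_{n,\epsilon}$, a choice of $\epsilon$ depending only on $n,\Gamma,\kappa$ gives

$$\mathbb E_{\mathfrak S}\mathcal L(\widehat{\mathrm T})\le C\Big[\frac{\psi(n)}n+\Big(\frac{\log n}\Gamma\Big)^{2/(\kappa+2)}\Big]. \tag{7}$$

For $\mathcal T^+_{n,\epsilon}$ and a suitable $\epsilon$, (7) holds with the additional term $C(n\log n/\Gamma)^{2/(d_f+2)}$.

Thus (1) is improved even when no parameter is frozen. The theorem requires no relation between $n$ and $\Gamma$.

### 3.5 Minimax Optimal Pretraining

Define

$$\mathfrak R(n,\Gamma)=\inf_{\widehat{\mathrm T}}\ \sup_{\text{admissible models}}\mathbb E_{\mathfrak S}\mathcal L(\widehat{\mathrm T}),$$

where the infimum is over all measurable functions of the training set and the test prompt.

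The loss $\mathcal L_{\mathfrak S}$ treats one label per prompt as a target. To reach the minimax risk, we fit the dictionary to all $n\Gamma$ context labels. Take

$$\epsilon=\max\Big\{n^{-1/2},\ \min\{n^{-1/p},(n\Gamma)^{-1/\kappa}\}\Big\}.$$

1. Choose $(\hat h_1,\dots,\hat h_K)\in\mathcal H^K$ minimizing
$$Q(h_1,\dots,h_K)=\frac1\Gamma\sum_{\gamma=1}^\Gamma\min_{l\le K}\frac1n\sum_{i=1}^n\big(h_l(x_i^\gamma)-y_i^\gamma\big)^2. \tag{8}$$
A measurable minimizer exists because $\mathcal H^K$ is compact and $Q$ is jointly continuous in the anchors and the data.

2. Scan the $n\Gamma$ context inputs. Keep a point if its distance from every point already kept exceeds $2\epsilon^{1/\alpha}$. Assumption 2 implies that at most $J$ points are kept. Repeat one if needed to obtain $\hat z_1,\dots,\hat z_J$.

3. Write this dictionary into the memory entries of the network of Lemma 3. Call the result $\widetilde{\mathrm T}\in\mathcal T_{n,\epsilon}$.

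The procedure uses only the data and the structural constants. The network is not updated at test time.

**Theorem 3 (Minimax rate).** For all $n\ge2$ and $\Gamma\ge1$:

- if $p>2$, then $\mathfrak R(n,\Gamma)\asymp\mathfrak r(n,\Gamma)$, with $\mathfrak r$ defined in (2);
- if $p<2$, then $\mathfrak R(n,\Gamma)\asymp1/n$;
- if $p=2$, then $c/n\le\mathfrak R(n,\Gamma)\le C(\log n)/n$.

In each case $\widetilde{\mathrm T}$ attains the upper bound, uniformly over admissible models.

**The context rate.** For $p>2$, the lower bound $c(\log n)^{1-2/p}/n$ holds even for a learner who knows the model. Together with Theorem 1 this answers Q1, including the power of the logarithm.

**Three regimes of pretraining.** Let $p>2$. For $\Gamma\le n^{d_f/p}$, no method improves on the order $n^{-2/p}$ achieved by the nearest neighbor in the test prompt. Beyond this threshold the risk decreases as $(n\Gamma)^{-2/\kappa}$. It reaches the known-model rate at $\Gamma\asymp n^{\kappa/2-1}\psi(n)^{-\kappa/2}$. This answers Q2.

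The next statement, proved in Appendix D, explains why Theorem 3 uses a different training loss.

**Proposition 2 (Sharpness of Theorems 1 and 2).**

(a) For every Transformer class of size $(W,R)$, there is an admissible model on which each member, clipped or not, has risk at least $c\min\{n^{-2/p},(W\log R)^{-2/\kappa}\}$.

(b) For every $\epsilon\in[n^{-1/2},1]$, there are an admissible model and an ERM over $\mathcal T_{n,\epsilon}$ whose expected risk is at least $c\min\{n^{-2/p},(\Gamma\log n)^{-2/(\kappa+2)}\}$.

By (a), worst-case error $\epsilon^2<cn^{-2/p}$ requires $W\log R\ge c\epsilon^{-\kappa}$. By (b) and Theorem 3, the guarantee (7) for arbitrary minimizers is sharp up to logarithms when $\Gamma\ge n^{(\kappa+2)/p}$.

## 4 Related Work and Discussion

The closest work is [1]. It is the source of the model, the architecture, and the idea of combining Softmax weights over anchor functions with Softmax weights over anchor points. Table 1 compares the guarantees.

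| Result | Risk | Sufficient $n$ | Sufficient $\Gamma$ at that $n$ |
|---|---|---|---|
| [1, Theorem 2] | $n^{-1/3}+(n^2/\Gamma)^{2/(d_f+3p+2)}$ | $\epsilon^{-6}$ | $\epsilon^{-(d_f+3p+14)}$ |
| Theorem 2 | $n^{-1}+\Gamma^{-2/(d_f+p+2)}$ | $\epsilon^{-2}$ | $\epsilon^{-(d_f+p+2)}$ |
| Theorem 3 | $n^{-1}+\min\{n^{-2/p},(n\Gamma)^{-2/(d_f+p)}\}$ | $\epsilon^{-2}$ | $\epsilon^{-(d_f+p-2)}$ |

*Table 1. Risk bounds, and sample sizes sufficient for risk $\epsilon^2$, when $p>2$. Logarithms are omitted.*

Our network has one more block than that of [1], and it uses integer addresses in place of sinusoidal ones. Its number of heads and its embedding dimension do not grow with $n$ or $1/\epsilon$.

**Approximation and generalization perspectives.** The works [5, 6, 7] attain classical nonparametric rates in context. Shared subspaces are studied in [8, 9]. Wang and Wang [10] obtain a joint minimax rate for conditional density estimation when tasks share a spectral structure, and they characterize when pretraining helps in that model. These results do not determine the risk for a task family constrained only by Assumption 1. We know of no earlier improvement of (1) under Assumptions 1 and 2.

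**Clustering and latent-variable perspectives.** Objective (8) is a form of $K$-means for sparsely observed curves; see [13]. Counting cluster centers separately from cluster assignments follows the graphon analysis of Gao, Lu and Zhou [11]. Yu [12] estimates a noisy matrix generated by a Hölder function of latent row variables and observed column variables, and finds that pooling helps when there are enough rows. Here there is no latent parametrization, labels are noiseless, and the risk concerns a new task.

**Classical tools.** Rates for noiseless single-task regression are studied in [14]. Lemma 5 reproves standard nearest-neighbor and entropy estimates [15, 16]. The interval in (4) is a smoothed version of the McShane envelopes [17]. Lemma 4 is in the spirit of small-ball arguments [18] and optimistic rates [19]. Storing learned vectors for attention to read resembles persistent memory [20], and addressing tokens through a quadratic score is a familiar device.

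## 5 Proof of Main Results

### 5.1 Transformer Construction and Proof of Theorem 1

The following three lemmas are proved in Appendix B.

**Lemma 1 (Stability and entropy).** There is an absolute constant $k$ with the following property. Where its dimensions, weights and input entries are bounded by $R\ge2$, an attention or FFN layer has outputs bounded by $R^k$. On that set it is $R^k$-Lipschitz in its input and weights jointly, for the entrywise maximum norm. Consequently, a class of size $(W,R)$ satisfies

$$\log\mathcal N(t,\mathcal T)\le CW\log(R/t),\qquad 0<t\le1.$$

A *routing* is a pair of maps $a,b:[P]\to[P]$ with $a([P])\subset b([P])$. In a *routed head*, the Softmax for token $j$ is taken only over the group $\{t:b(t)=a(j)\}$.

**Lemma 2 (Removing the routing).** Consider a four-block network, some of whose heads are routed, with dimensions and parameters bounded by $n^C$. Suppose that at the input of every block, each token $j$ holds $1$ and the numbers $a(j),b(j),b(j)^2$ for each routing, in fixed coordinates. By changing only query and key matrices, one obtains an ordinary network with parameters bounded by $n^{C'}$, where $C'$ depends only on $C$ and the structural constants. Every layer output changes by at most $1/(8n)$ in each entry.

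**Lemma 3 (Realizing the oracle).** For every dictionary there is $\mathrm T\in\mathcal T_{n,\epsilon}$ with $|\mathrm T-F|\le\epsilon$ on all prompts. Only its memory entries depend on the dictionary.

**Proof of Theorem 1.** Take as dictionary an $\epsilon$-cover of $\mathcal M_f$ and an $\epsilon^{1/\alpha}$-cover of $\mathcal M_x$. Then $\delta\le\epsilon$, and $\Delta(f)\le\epsilon$ on $\mathcal M_f$. Apply Proposition 1 and Lemma 3. ∎

### 5.2 Statistical Tools and Proof of Theorem 2

Let $\mathbb D=\{B2^{-j}:j\ge0\}$. The next two lemmas are proved in Appendix C.

**Lemma 4 (Population error from empirical error).** Let $\xi_1,\dots,\xi_N$ be independent, not necessarily identically distributed. Write $\mu_Nv=N^{-1}\sum_iv(\xi_i)$ and $\mu v=\mathbb E\mu_Nv$.

(a) For a finite family $\mathcal V$ of $[0,1]$-valued functions,
$$\mathbb E\max_{v\in\mathcal V}(\mu v-2\mu_Nv)_+\le\frac{2\log(1+|\mathcal V|)}N.$$

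(b) Let $\mathcal G$ be a family of functions bounded by $2B$, and let $\epsilon>0$. There is a random variable $Y\ge0$ such that $\mu g^2\le43\,\mu_Ng^2+Y$ for all $g\in\mathcal G$, and
$$\mathbb EY\le4\epsilon^2+\frac8N\sum_{t\in\mathbb D,\ t\ge\epsilon}t^2\log\big(1+\mathcal N(t/4,\mathcal G)\big).$$

**Lemma 5 (Geometric estimates).** Under Assumption 2:

(a) $\log\mathcal N(t,\mathcal H|_{\mathcal M_x})\le Ct^{-p}$ for $0<t\le B$;

(b) $\mathbb E\min_{i\le N}|x-x_i|^{2\alpha}\le C\nu(N)$ for independent $x,x_1,\dots,x_N\sim\rho_x$;

(c) $\sum_{t\in\mathbb D}t^2\min\{1+\log K,t^{-p}\}\le C\psi(n)$.

**Proof of Theorem 2.** Since $\epsilon^2\ge1/n$, Lemma 1 gives an $\epsilon^2$-cover $\mathcal V$ of the clipped class by clipped predictors, with $\log(1+|\mathcal V|)\le CW\log n$. The loss takes values in $[0,4B^2]$ and is $4B$-Lipschitz in the prediction. Hence

$$\mathcal L(\widehat{\mathrm T})\le2\mathcal L_{\mathfrak S}(\widehat{\mathrm T})+12B\epsilon^2+\max_{\mathrm T\in\mathcal V}\big(\mathcal L(\mathrm T)-2\mathcal L_{\mathfrak S}(\mathrm T)\big)_+ .$$

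By Lemma 4(a), the last term has expectation at most $CW\log n/\Gamma$. Minimality gives $\mathbb E\mathcal L_{\mathfrak S}(\widehat{\mathrm T})\le\mathcal L(\mathrm{clip}\circ\mathrm T^*)\le\mathcal L(\mathrm T^*)$. Theorem 1 now yields (6).

For (7), use (5) with $\epsilon=\max\{n^{-1/2},(\log n/\Gamma)^{1/(\kappa+2)}\}$. For $\mathcal T^+_{n,\epsilon}$, also include $(n\log n/\Gamma)^{1/(d_f+2)}$ in this maximum. If the maximum exceeds one, take $\epsilon=1$; the claim then follows from $\mathcal L(\widehat{\mathrm T})\le4B^2$. ∎

### 5.3 Proof of the Upper Bounds in Theorem 3

Let $\hat\Delta$ and $\hat\delta$ refer to the learned dictionary, and put $G(f)=\min\{\nu(n),\hat\Delta(f)^2\}$. Conditionally on $\mathfrak S$, Proposition 1 and Lemma 3 give $\mathcal L(\widetilde{\mathrm T})\le C(\epsilon^2+\nu(n))$, and also

$$\mathcal L(\widetilde{\mathrm T})\le C\Big(\epsilon^2+\frac{\psi(n)}n+\hat\delta^2+\int G\,d\rho_f\Big). \tag{9}$$

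If $p\le2$ or $(n\Gamma)^{-1/\kappa}\ge n^{-1/p}$, then $\epsilon^2\le\nu(n)$ and the first bound suffices. We may therefore assume

$$p>2,\qquad (n\Gamma)^{-1/\kappa}\le\epsilon\le n^{-1/p}. \tag{10}$$

In this range,

$$K/\Gamma\le C\epsilon^{-d_f}\,n\epsilon^\kappa=Cn\epsilon^p. \tag{11}$$

**Step 1: Anchor points.** Every training context input is within $2\epsilon^{1/\alpha}$ of some $\hat z_m$. Lemma 5(b) and (10) give

$$\mathbb E\hat\delta^2\le C\big(\epsilon^2+(n\Gamma)^{-2/p}\big)\le C\epsilon^2.$$

**Step 2: Training tasks.** Condition on $f^1,\dots,f^\Gamma$. Apply Lemma 4(b) to the $N=n\Gamma$ independent variables $(\gamma,x_i^\gamma)$ and the class

$$\mathcal G=\big\{(\gamma,x)\mapsto h_{l(\gamma)}(x)-f^\gamma(x):\ (h_1,\dots,h_K)\in\mathcal H^K,\ l:[\Gamma]\to[K]\big\}$$

on $[\Gamma]\times\mathcal M_x$. We can cover $\mathcal G$ by listing the assignment $l$ and approximating the $K$ anchors. We can also approximate the $\Gamma$ functions $h_{l(\gamma)}$ separately. By Lemma 5(a), for $t\in\mathbb D$,

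$$\begin{aligned}\log\big(1+\mathcal N(t/4,\mathcal G)\big)&\le C\min\{Kt^{-p}+\Gamma(1+\log K),\ \Gamma t^{-p}\}\\&\le CKt^{-p}+C\Gamma\min\{1+\log K,t^{-p}\}.\end{aligned}$$

Since $p>2$, Lemma 5(c) and (11) give

$$\mathbb EY\le C\Big(\epsilon^2+\frac{K\epsilon^{2-p}}{n\Gamma}+\frac{\psi(n)}n\Big)\le C\Big(\epsilon^2+\frac{\psi(n)}n\Big).$$

Let $\hat g\in\mathcal G$ correspond to the learned anchors and their minimizing assignment in (8). Then $\mu_N\hat g^2=Q(\hat h)$ and $\mu\hat g^2\ge\Gamma^{-1}\sum_\gamma\hat\Delta(f^\gamma)^2$.

Compare $\hat h$ with a fixed $\epsilon$-cover of $\mathcal M_f$, assigning each $f^\gamma$ to its nearest center in $L^2(\rho_x)$. This gives $\mathbb EQ(\hat h)\le\epsilon^2$. Removing the conditioning, we obtain

$$\mathbb E\,\frac1\Gamma\sum_\gamma\hat\Delta(f^\gamma)^2\le C\Big(\epsilon^2+\frac{\psi(n)}n\Big). \tag{12}$$

**Step 3: New tasks.** Fix a measurable partition of $\mathcal M_f$ into at most $K$ nonempty cells of $L^2(\rho_x)$ diameter at most $2\epsilon$. For cell $k$, let $w_k$ be its $\rho_f$-mass, $\hat w_k$ the fraction of training tasks in it, and $G_k$ the supremum of $G$ on it.

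The function $\hat\Delta$ is $1$-Lipschitz. So $G_k\le2\hat\Delta(f^\gamma)^2+8\epsilon^2$ whenever $f^\gamma$ lies in cell $k$. Also $G_k\le\nu(n)$. From $w_k\le2\hat w_k+(w_k-2\hat w_k)_+$ we get

$$\int G\,d\rho_f\le\frac4\Gamma\sum_\gamma\hat\Delta(f^\gamma)^2+16\epsilon^2+\nu(n)\sum_k(w_k-2\hat w_k)_+ .$$

Lemma 4(a), applied to a single indicator, gives $\mathbb E(w_k-2\hat w_k)_+\le2/\Gamma$. By (11) and (10), the last term therefore has expectation at most

$$2n^{-2/p}K/\Gamma\le Cn^{1-2/p}\epsilon^p=C\epsilon^2(n\epsilon^p)^{1-2/p}\le C\epsilon^2 .$$

Substituting this estimate, (12) and Step 1 into (9) yields

$$\mathbb E\mathcal L(\widetilde{\mathrm T})\le C\big(\epsilon^2+\psi(n)/n\big)\le C\,\mathfrak r(n,\Gamma).\qquad∎$$

### 5.4 Proof of the Lower Bounds in Theorem 3

The hard models must satisfy the covering assumptions at every radius. The next lemma, proved in Appendix C, ensures this. Put $c_0=\min\{1/2,\,B,\,L(4\sqrt d)^{-\alpha}/2\}$ and $a_V=c_0V^{-1/p}$.

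**Lemma 6 (Finite admissible models).** For each integer $V\ge1$ there is a $V$-point set $X_V\subset[0,1]^d$ satisfying Assumption 2, with pairwise distances at least $r_V=V^{-1/d_x}/(4\sqrt d)$. A family of functions $X_V\to[-a_V,a_V]$ satisfies Assumption 1 if, for some $\theta\in(0,1]$, it has $L^2(\rho_x)$ diameter at most $\theta$ and at most $\theta^{-d_f}$ members.

**Step 1: The pretraining term.** Put $N_V=\lfloor V^{d_f/p}\rfloor$, so that $N_VV\ge V^{\kappa/p}/2$. A table $s\in\{\pm1\}^{[N_V]\times X_V}$ defines a *sign model*: inputs are uniform on $X_V$, and the task is $x\mapsto a_Vs_{k,x}$ for a uniform row $k$. Lemma 6 with $\theta=V^{-1/p}$ shows that every sign model is admissible.

Take $V=\lceil\max\{4n,(16n\Gamma)^{p/\kappa}\}\rceil$ and draw $s$ uniformly. Each observed label reveals one entry of $s$. The entry that determines the test target is among those revealed with probability at most

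$$\frac nV+\frac{(n+1)\Gamma}{N_VV}\le\frac12 .$$

Condition on all inputs and row indices. If that entry is not revealed, the target is a fair sign times $a_V$, independent of the observed labels. Every prediction then has expected loss at least $a_V^2$. The supremum over tables dominates the average, so

$$\mathfrak R(n,\Gamma)\ge a_V^2/2\ge c\min\{n^{-2/p},(n\Gamma)^{-2/\kappa}\}.$$

**Step 2: The context term.** Choose a constant $n_0$ such that $1\le\lfloor(d_f/4)\log_2k\rfloor\le\sqrt k$ for all $k\ge n_0$. Put $n'=\max\{n,n_0\}$. Let $V=\lfloor(d_f/4)\log_2n'\rfloor$ if $p>2$, and $V=1$ otherwise.

On $X_{V+1}$, give $V$ *light* points mass $1/(2n')$ each, and put the remaining mass on the last point. A task vanishes at the last point and takes independent uniform values $\pm a_{V+1}$ at the light points. There are $2^V\le(n')^{d_f/4}$ tasks, and their diameter is at most $\sqrt{V/n'}\le(n')^{-1/4}$. Lemma 6 shows that the model is admissible.

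With probability at least $V/(4n')$, the query is a light point absent from the context. Its label is then independent of the prompt and of $\mathfrak S$. Even with knowledge of the model, the risk is at least

$$a_{V+1}^2\,\frac V{4n'}\ge\frac{c\,V^{1-2/p}}n .$$

This is at least $c(\log n)^{1-2/p}/n$ if $p>2$, and at least $c/n$ otherwise. Combining the two steps proves the lower bounds. ∎

## 6 Conclusion

We determined the minimax risk of in-context regression over task families of finite covering dimension and showed that a four-block Transformer attains it. The result gives the exact context rate, the number of tasks at which pretraining begins to help, and the number at which its benefit saturates. A logarithmic gap remains at $d_x=2\alpha$. As in [1], labels are noiseless, tuning uses the structural constants, and the guarantees concern global minimizers. We make no claim about the computational cost of finding them.

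## Appendix A. Proof of the Oracle Bound

For $u\in\mathbb R^k$, we have $\lambda u_j\le\lambda\min u-\log\pi_j(u)$. Average this against $\pi(u)$, whose entropy is at most $\log k$. For $k\le nKJ$ this gives

$$\sum_j\pi_j(u)u_j\le\min u+\epsilon^{2/\alpha}\le\min u+\epsilon^2. \tag{13}$$

**Proof of Proposition 1.**

**Step 1: Projection.** By (3), $u_i^-\le f(x)\le u_i^+$ for every $i$. Thus $f(x)\in[U^-,U^+]$, and (4) is the projection of $g(x)$ onto this interval. Therefore

$$|F(\mathfrak c,x)-f(x)|\le\min\{|g(x)-f(x)|,\ U^+-U^-\}.$$

By (13) and (3),

$$U^+-U^-\le4Ld^{\alpha/2}\min_{i\le n}|x-x_i|^\alpha+4\epsilon.$$

Lemma 5(b) gives $\mathbb E\|F-f\|^2\le C(\epsilon^2+\nu(n))$. It remains to bound $\mathbb E\|g-f\|^2$.

**Step 2: Evaluation.** Jensen's inequality and (13) give, for every $l$,

$$|\bar h_l(x)-h_l(x)|\le L\Big(\sum_m\eta_m(x)|x-z_m|^2\Big)^{\alpha/2}\le e(x):=L\Big(\min_m|x-z_m|^\alpha+\epsilon\Big).$$

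Note that $\|e\|^2\le2L^2(\delta^2+\epsilon^2)$.

**Step 3: Identification.** By (3),

$$\|h_l-f\|_n^2\le2S_l+2\|e\|_n^2,\qquad S_l\le4\|h_l-f\|_n^2+4\|e\|_n^2+\epsilon^2 .$$

Let $l^*$ attain $\Delta(f)$. Applying (13) to $S$ gives

$$\sum_l\beta_l\|h_l-f\|_n^2\le8\|h_{l^*}-f\|_n^2+10\|e\|_n^2+4\epsilon^2 .$$

The right side has expectation at most $C(\Delta(f)^2+\delta^2+\epsilon^2)$.

Now apply Lemma 4(b) to $\mathcal G=\{h_l-f:l\le K\}$ on $\mathcal M_x$. By Lemma 5(a), $\log(1+\mathcal N(t/4,\mathcal G))\le C\min\{1+\log K,t^{-p}\}$. Lemma 5(c) then gives $\mathbb EY\le C(\epsilon^2+\psi(n)/n)$. By convexity,

$$\|g-f\|^2\le2\|e\|^2+2\sum_l\beta_l\|h_l-f\|^2\le2\|e\|^2+86\sum_l\beta_l\|h_l-f\|_n^2+2Y.$$

Taking expectations completes the proof. ∎

## Appendix B. Proofs of the Transformer Construction Lemmas

**Proof of Lemma 1.** Consider a matrix product with inner dimension at most $R^2$ and factors bounded entrywise by $A$. Its entries are bounded by $R^2A^2$, and it is $2R^2A$-Lipschitz in its factors. ReLU is $1$-Lipschitz. Softmax takes values in $[0,1]$ and satisfies

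$$|\mathrm{softmax}(u)-\mathrm{softmax}(v)|_1\le2\max_j|u_j-v_j|$$

[21, Corollary A.7]. A layer composes an absolute number of these operations and additions, with heads acting in parallel. This proves the first claim.

Composing the embedding, eight layers and the readout shows that the network output is $R^C$-Lipschitz in its parameters, uniformly over prompts. A grid of mesh $tR^{-C}$ on $[-R,R]^W$ gives the entropy bound. ∎

**Proof of Lemma 2.** The output bound in Lemma 1 also holds for routed heads. So some $\Theta\ge n$, a fixed power of $n$, bounds all dimensions, parameters, states and scores of the given network, and all entries of the matrices $\mathbf K^\top\mathbf Q$.

Let $\Lambda\ge\Theta$. In each routed head, drop the restriction to a group and add

$$\Lambda\big(2a(j)b(t)-b(t)^2\big)$$

to the score that token $j$ gives token $t$. This term is bilinear in the stored coordinates. The new score is therefore realized with $\mathbf K=\mathbf I$ and a matrix $\mathbf Q$ bounded by $3\Lambda$.

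Up to a quantity independent of $t$, the added term equals $-\Lambda(a(j)-b(t))^2$. Suppose the new head receives the same input as the routed head. Its total weight outside the prescribed group is at most $Pe^{2\Theta-\Lambda}$, and its conditional weights inside the group are unchanged. The layer output thus changes by at most $\Theta^Ce^{2\Theta-\Lambda}$.

Let $E_\ell$ be the largest entrywise difference between the two networks after layer $\ell$. Then $E_0=0$. As long as $E_{\ell-1}\le1$, Lemma 1 gives

$$E_\ell\le(3\Lambda)^kE_{\ell-1}+\Theta^Ce^{2\Theta-\Lambda}.$$

Choose $\Lambda$ to be a constant multiple of $\Theta$ so large that $8(3\Lambda)^{7k}\Theta^Ce^{2\Theta-\Lambda}\le1/(8n)$. Induction gives $E_\ell\le1/(8n)$ for all eight layers. ∎

**Proof of Lemma 3.** We build a routed network that computes $F$ exactly. Write $x=x_{n+1}$.

*Tokens.* There are $n+1$ prompt tokens, then work tokens $(i,l)$ for $i\le n+1$, $l\le K$, and finally memory tokens $[l,m]$ for $l\le K$, $m\le J$.

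*Coordinates.* The $D=4d+33$ coordinates are allocated as follows.

- The embedding places $\mathbf X$ in $d+1$ coordinates.
- There are $d+2$ memory coordinates. The matrix $\mathbf P$ fills them with $(z_m,|z_m|^2,h_l(z_m))$ at token $[l,m]$ and with zeros elsewhere.
- The matrix $\mathbf P$ supplies the constant $1$ and three address coordinates for each of six routings.
- The remaining $2d+11$ coordinates start at zero. They will hold $(x_i,y_i,x)$ and ten scalars.

All other entries of $\mathbf P$ are zero.

In every block, one head routes each token to itself and copies all its coordinates. Every FFN preserves them through $u=u_+-(-u)_+$. New quantities are added to unused coordinates.

The other five routings appear below. In each, the listed groups are disjoint. We complete them to a partition of $[P]$ and let $b$ label its parts. Tokens not mentioned are routed to an arbitrary fixed part, and the resulting values are never used.

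*Block 1.* Two heads route $(i,l)$ to prompt tokens $i$ and $n+1$. They copy $(x_i,y_i)$ and $x$. The FFN computes $|x-x_i|_1$ with $2d$ additional neurons.

*Block 2.* A head routes $(i,l)$ to $\{[l,m]:m\le J\}$, with score $\lambda(2\langle x_i,z_m\rangle-|z_m|^2)$ and value $h_l(z_m)$. Its weights are $\eta(x_i)$, so it returns $\bar h_l(x_i)$. The FFN computes $\phi(\bar h_l(x_i)-y_i)$ and $u_i^\pm$ with $O(j_0)$ additional neurons.

*Block 3.* Three heads route $(n+1,l)$ to $\{(i,l):i\le n\}$. Their scores are $0$, $-\lambda u_i^+$ and $\lambda u_i^-$. Their values are $\phi(\bar h_l(x_i)-y_i)$, $u_i^+$ and $u_i^-$. They return $S_l$, $U^+$ and $U^-$.

*Block 4.* A head routes $(n+1,1)$ to $\{(n+1,l):l\le K\}$, with score $-\lambda S_l$ and value $\bar h_l(x)$. It returns $g(x)$. The FFN computes (4), and the readout selects this entry.

Every score is bilinear in the two tokens, because each token contains the constant $1$. Unused heads and neurons have zero weights. Since $\epsilon\ge n^{-1/2}$, all dimensions and parameters, including the slopes of $\phi$ and $\omega$, are at most $n^C$ uniformly over dictionaries. Apply Lemma 2 with one value of $\Lambda$ for all dictionaries, and note that $1/(8n)\le\epsilon$. ∎

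The embedding and the blocks have $O(\log(2/\epsilon))$ parameters. There are $(d+2)KJ$ memory entries, and $\mathbf P$ and $\mathbf c$ together have $2DP$ entries. This verifies (5).

## Appendix C. Proofs of the Statistical Lemmas

**Proof of Lemma 4.** (a) Put $X_v=N(\mu v/2-\mu_Nv)$. Since $e^{-u}\le1-u/2$ on $[0,1]$, independence gives $\mathbb Ee^{X_v}\le1$. By Jensen's inequality,

$$\mathbb E\max_v(X_v)_+\le\log\mathbb E\Big(1+\sum_ve^{X_v}\Big)\le\log(1+|\mathcal V|).$$

(b) All sums below run over $t\in\mathbb D$ with $t\ge\epsilon$. For each such $t$, fix a minimal $t/4$-cover of $\mathcal G$. If $g'$ is a center within $t/4$ of $g$, then

$$\{|g|>t\}\subset\{|g'|>3t/4\}\subset\{|g|>t/2\}.$$

Apply (a) to the indicators of the middle sets. We obtain $Y_t\ge0$ with $\mathbb EY_t\le2N^{-1}\log(1+\mathcal N(t/4,\mathcal G))$ and

$$\mu\{|g|>t\}\le2\mu_N\{|g|>t/2\}+Y_t\qquad\text{for all }g\in\mathcal G.$$

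For $0\le u\le2B$,

$$u^2\le4\epsilon^2+4\sum_tt^2\,1_{\{u>t\}},\qquad \sum_tt^2\,1_{\{u>t/2\}}\le\frac{16}3u^2 .$$

The first inequality holds because any $u>2\epsilon$ lies in $(t,2t]$ for some $t$ in the sum. The second is a geometric series. Consequently,

$$\mu g^2\le\frac{128}3\,\mu_Ng^2+4\epsilon^2+4\sum_tt^2Y_t .$$

Take $Y=4\epsilon^2+4\sum_tt^2Y_t$. ∎

**Proof of Lemma 5.** (a) Let $t_j=2B2^{-j}$. Choose a cover $Z_j\subset\mathcal M_x$ of radius $\min\{1,(t_j/L)^{1/\alpha}\}$ with $|Z_j|\le Ct_j^{-p}$. Encode $h\in\mathcal H$ by the integers $\lfloor h(z)/t_j\rfloor$ for $z\in Z_j$ and $0\le j\le k$.

Each level-zero integer has at most two possible values. The level-$j$ integers confine $h(x)$ to an interval of length $3t_j=6t_{j+1}$, for every $x\in\mathcal M_x$. Given them, each integer at the next level has at most seven possible values. The logarithm of the number of codes is therefore at most $\log7\sum_{j\le k}|Z_j|\le Ct_k^{-p}$. Functions with equal codes differ by at most $3t_k$ on $\mathcal M_x$. Take the least $k$ with $3t_k\le t$.

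(b) For $0<t\le d^{\alpha/2}$, partition $\mathcal M_x$ into at most $Ct^{-p}$ cells of diameter at most $t^{1/\alpha}$. A cell of mass $w$ contains $x$ and none of the $x_i$ with probability $w(1-w)^N\le1/N$. Hence the expectation is at most

$$\int_0^{d^{\alpha/2}}2t\min\{1,Ct^{-p}/N\}\,dt\le N^{-2/p}+\frac CN\int_{N^{-1/p}}^{d^{\alpha/2}}t^{1-p}\,dt\le C\nu(N).$$

(c) Put $\ell=1+\log n$. Since $\epsilon\ge n^{-1/2}$, we have $1+\log K\le C\ell$. The terms with $t\le\ell^{-1/p}$ sum to at most $C\ell^{1-2/p}\le C\psi(n)$. The others sum to at most $\sum_{t\in\mathbb D,\,t>\ell^{-1/p}}t^{2-p}\le C\psi(n)$. ∎

**Proof of Lemma 6.** Choose $V$ points of the grid $r_V\{0,\dots,\lceil V^{1/d}\rceil-1\}^d$. They lie in a cube of side $\ell=2V^{1/d}r_V$, and $\ell\le1$ because $d_x\le d$.

Let $r\in(0,1]$. If $r\le V^{-1/d_x}$, all $V\le r^{-d_x}$ points form a cover. If $r\ge\sqrt d\,\ell$, one point suffices. Otherwise divide the cube into

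$$\lceil\sqrt d\,\ell/r\rceil^d\le(2\sqrt d\,\ell/r)^d=V\big(V^{-1/d_x}/r\big)^d\le r^{-d_x}$$

subcubes of diameter at most $r$, and select a point from each occupied one. This proves Assumption 2.

Boundedness and the Hölder condition follow from $a_V\le B$ and $2a_V\le Lr_V^\alpha$. For $r\ge\theta$, one member covers the task family. For $r<\theta$, use the whole family, which has at most $\theta^{-d_f}\le r^{-d_f}$ members. ∎

## Appendix D. Proof of Proposition 2

**Part (a).** We use the sign models of Section 5.4 with

$$V=\big\lceil\max\{4n,(AW\log R)^{p/\kappa}\}\big\rceil,$$

where $A\ge1$ is a large constant. Definition 1 implies $n\le R$ and $W\le CR^3$. By Lemma 1, the clipped class has an $a_V/8$-cover $\mathcal V$ with

$$\log|\mathcal V|\le C(1+\log A)W\log R<AW\log R/16\le N_VV/8.$$

Fix $\mathrm T\in\mathcal V$. For a row $v\in\{\pm1\}^{X_V}$, generate a context from the task $a_Vv$. Let $m(v)$ be the expected number of points $x\in X_V$ with $v_x\mathrm T(\mathfrak c,x)\le0$. In the sign model with rows $s_k$,

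$$\mathcal L(\mathrm T)\ge\frac{a_V^2}{N_VV}\sum_km(s_k).$$

Let $v$ be uniform. Given the context, at least $3V/4$ signs remain independent and fair, while all predictions are fixed. Jensen's inequality therefore gives

$$\mathbb Ee^{-m(v)}\le\Big(\frac{1+e^{-1}}2\Big)^{3V/4}\le e^{-V/4}.$$

The rows of a uniform table are independent. By Markov's inequality, $\sum_km(s_k)\le N_VV/8$ has probability at most $e^{-N_VV/8}$. A union bound yields a table for which every member of $\mathcal V$ has risk at least $a_V^2/8$.

For that table, every member of the clipped class has $\sqrt{\mathcal L}\ge a_V/\sqrt8-a_V/8\ge a_V/5$. Clipping does not increase risk, so the same bound holds without it. The choice of $V$ gives (a).

**Part (b).** Put $V=KJ$, so that $W(\mathcal T_{n,\epsilon})\le CV$. Part (a) gives the lower bound $c\min\{n^{-2/p},(V\log n)^{-2/\kappa}\}$, which suffices if $V=1$. Moreover,

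$$\max\{V/\Gamma,(V\log n)^{-2/\kappa}\}\ge(\Gamma\log n)^{-2/(\kappa+2)}.$$

So for $V\ge2$ it remains to find a model and an ERM with expected risk at least $c\min\{1,V/\Gamma\}$.

Let the only task be zero. On $X_V$, give $V-1$ points mass $w=\min\{1/V,1/(2\Gamma)\}$ each, and give the rest to the last point. Set $v(z)=0$ if $z$ is a training query and $v(z)=1$ otherwise. Store the vectors $(z,1-|z|^2,v(z))$, $z\in X_V$, in the $V$ memory tokens.

Use Block 1 of Lemma 3 to copy the query $x$ to token $(n+1,1)$, and let Blocks 2 and 3 only copy. In Block 4, use an unrouted head with value $v(z)$ and score

$$r_V^{-2}\log(3P)\,\big(2\langle x,z\rangle+1-|z|^2\big),$$

read from the memory coordinates. All other tokens have score and value zero. The token with $z=x$ exceeds every other score by at least $\log(3P)$, so the head returns a number within $1/4$ of $v(x)$.

After applying Lemma 2, this number $u$ is within $3/8$ of $v(x)$. Let the last FFN output $8B(u-1/2)_+$. All parameters are at most $n^C$, so the network belongs to $\mathcal T_{n,\epsilon}$ for sufficiently large $C_*$.

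Its clipped output is exactly $Bv(x)$. It therefore has zero empirical risk and is an ERM. Each of the $V-1$ points of mass $w$ is absent from the training queries with probability at least $1/2$. The expected risk is thus at least $B^2(V-1)w/2\ge c\min\{1,V/\Gamma\}$. ∎

## References

[1] Z. Shi, R. Lai, A. Cloninger, W. Liao. Transformers as cross-task learners: shared structure drives sample efficiency in in-context learning. arXiv:2609.29060.

[2] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

[3] T. Brown et al. Language models are few-shot learners. NeurIPS, 2020.

[4] S. Garg, D. Tsipras, P. Liang, G. Valiant. What can Transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.

[5] J. Kim, T. Nakamaki, T. Suzuki. Transformers are minimax optimal nonparametric in-context learners. arXiv:2408.12186.

[6] M. Ching, I. Popescu, N. Smith, T. Ma, W. G. Underwood, R. J. Samworth. Efficient and minimax optimal in-context nonparametric regression with Transformers. arXiv:2601.15014.

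[7] J. Seo, J. Kim. Nonparametric in-context learning under growing geometric complexity: minimax optimality and local geometry-adaptivity of Transformers. arXiv:2609.31458.

[8] K. Oko, Y. Song, T. Suzuki, D. Wu. Pretrained Transformer efficiently learns low-dimensional target functions in-context. NeurIPS, 2024.

[9] Z. Shen, A. Cloninger, R. Lai, W. Liao. Transformers as adaptive kernel learners across tasks for in-context learning. arXiv:2610.24441.

[10] Y. Wang, J. Wang. Understanding tabular foundation models via operator learning. arXiv:2612.44279.

[11] C. Gao, Y. Lu, H. H. Zhou. Rate-optimal graphon estimation. Annals of Statistics, 2015.

[12] C. L. Yu. Nonparametric matrix estimation with one-sided covariates. arXiv:2110.13969.

[13] M. Yamamoto, Y. Terada. $K$-means clustering for sparsely observed longitudinal data. arXiv:2411.08256.

[14] M. Kohler, A. Krzyżak. Optimal global rates of convergence for interpolation problems with random design. Statistics & Probability Letters, 2013.

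[15] S. R. Kulkarni, S. E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. IEEE Transactions on Information Theory, 1995.

[16] A. N. Kolmogorov, V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Matematicheskikh Nauk, 1959.

[17] E. J. McShane. Extension of range of functions. Bulletin of the American Mathematical Society, 1934.

[18] S. Mendelson. Learning without concentration. Journal of the ACM, 2015.

[19] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[20] S. Sukhbaatar, E. Grave, G. Lample, H. Jégou, A. Joulin. Augmenting self-attention with persistent memory. arXiv:1907.01470.

[21] B. L. Edelman, S. Goel, S. Kakade, C. Zhang. Inductive biases and variable creation in self-attention mechanisms. ICML, 2022.
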